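# Long Forward-Backward Steps for Mixed Equilibrium Problems: The Exponents 1/2, 2/5, and 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixed equilibrium problem perturbed by an $\alpha$-inverse-strongly monotone mapping in a Hilbert space, we study cycles of $m$ forward-backward steps of a fixed length $h\alpha$, $0<h<2$, followed by one step of length $\lambda\alpha$. We ask for which $\lambda$ convergence holds for all solvable data. If the bifunction vanishes, the exact condition is $\lambda(\lambda-2)\le mh(2-h)$. For general monotone bifunctions, the threshold for weak convergence has exact order $m^{2/5}$ as $m\to\infty$. If the cycle is placed in a viscosity scheme with the $W$-mappings of infinitely many nonexpansive mappings, the threshold for strong convergence is unchanged when the bifunction vanishes. For general bifunctions it drops, and is asymptotic to $2^{1/4}(mh^2(2-h)/2)^{3/8}$.

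## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $\Theta:C\times C\to\mathbb R$ is a monotone equilibrium bifunction, and $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. We consider the following problem [3].

Find $p\in\operatorname{dom}\varphi$ such that
$$\Theta(p,y)+\varphi(y)-\varphi(p)+\langle Ap,y-p\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $Z$. For $A=0$ this is the set $\mathrm{MEP}(\Theta,\varphi)$ of Ceng and Yao [2], and for $\Theta=\varphi=0$ it is the solution set $\mathrm{VI}(A,C)$ of a variational inequality. We write $J_r$ for the resolvent of $(\Theta,\varphi)$.

Given nonexpansive mappings $T_n:C\to C$ and weights $t_n$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=t_kT_kU_{n,k+1}+(1-t_k)I,\qquad W_n=U_{n,1}.\tag{1.2}$$
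Building on Yao and Yao [4] and Zhao and He [5], Joomwong [1] studied the scheme
$$\begin{gathered}u_n=J_{r_n}x_n,\qquad y_n=s_nP_C(u_n-\lambda_nAu_n)+(1-s_n)x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(y_n-\lambda_nAy_n),\end{gathered}\tag{1.3}$$
where $f$ is a contraction, $\sup\lambda_n<2\alpha$ and $\limsup s_n<1/2$. When $C=H$ and $\Theta=\varphi=0$, this scheme makes a short step $s_n\lambda_n$ and then a longer step $\lambda_n$. The analysis in [1] treats the two steps separately, so the short step does nothing to relax the bound on the long one.

Several ways past $2\alpha$ are known. Giselsson [6] and Bartz, Dao and Phan [7] allow forward-backward steps below $4\alpha$ if the result is under-relaxed. Combettes and Madariaga [8] allow random relaxation parameters $\lambda_n$, independent of the past, with $\mathsf E[\lambda_n(2-\lambda_n)]\ge0$; our condition (3.1) has the same form. Unbounded deterministic steps appear in the work of Grimmer [9], Altschuler and Parrilo [10], and Bok and Altschuler [11], but there $A$ is a gradient and the problem is one of minimization. We know of no earlier result allowing arbitrarily long deterministic forward-backward steps for (1.1).

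The scheme (1.3) suggests a question. *How long can the last step be if it follows $m$ short ones, and how does the answer depend on the ingredients $\varphi$, $\Theta$ and $W_n$?*

Multiplying $A,\Theta,\varphi$ by $\alpha$, **we assume from now on that $\alpha=1$**. For $h_1,\dots,h_m\in(0,2)$ and $\lambda>0$, let
$$G_r=J_r(I-rA),\qquad M=G_\lambda G_{h_m}\cdots G_{h_1}.$$
We study the two schemes
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nMx_n,\tag{1.4}$$
$$x_{n+1}=Mx_n.\tag{1.5}$$
Unlike (1.3), they shorten the steps inside the resolvent. For $m=1$, $C=H$ and $\Theta=\varphi=0$, the scheme (1.4) is (1.3) with constant steps.

For equal short steps $h_k=h$, we obtain the following thresholds on $\lambda$ for convergence for all solvable data. The last row refers to fixed $h$ and $m\to\infty$.

| | scheme (1.5), weak convergence | scheme (1.4), strong convergence |
|---|---|---|
| $\Theta=0$, any $\varphi$ | $1+\sqrt{1+mh(2-h)}$ | $1+\sqrt{1+mh(2-h)}$ |
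| any $\Theta$ and $\varphi$ | exact order $m^{2/5}$ | $\sim2^{1/4}\big(mh^2(2-h)/2\big)^{3/8}$ |

Thus $\varphi$ costs nothing, $\Theta$ lowers the exponent, and $W_n$ lowers it again, but only in the presence of $\Theta$. These results concern stability; we make no claim of acceleration.

## 2. Preliminaries

As in [1], the bifunction satisfies:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\Theta(\cdot,y)$ is upper hemicontinuous;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For $z\in\operatorname{dom}\varphi$, let
$$Bz=\{b:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle b,y-z\rangle\ \ \forall y\in C\}.$$
By (A2), $B$ is monotone. We have $J_r=(I+rB)^{-1}$, and $Z=(A+B)^{-1}0$ is the fixed point set $F(G_r)$.

We assume that $J_r$ is defined on all of $H$. This holds when $\Theta=0$, and under either of the hypotheses (B1), (B2) of [1, Lemma 2.4]. It also holds when $C=H$, $\varphi=0$ and $\Theta(x,y)=\langle Bx,y-x\rangle$ with $B$ monotone and Lipschitz. All our counterexamples have this last form.

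In (1.4), $f:C\to C$ is a contraction and
$$\begin{gathered}\alpha_n\in(0,1),\quad\beta_n,\gamma_n\ge0,\quad\alpha_n+\beta_n+\gamma_n=1,\\ \alpha_n\to0,\quad\textstyle\sum\alpha_n=\infty,\quad\limsup\beta_n<1,\quad0<t_n\le\sup_kt_k<1.\end{gathered}$$
Put $\Omega=Z\cap\bigcap_nF(T_n)$. For given steps, we say that (1.4) *always converges* if, for all such data with $\Omega\ne\emptyset$ and all $x_1\in C$, it converges strongly to the point $x^*=P_\Omega f(x^*)$. We say that (1.5) *always converges* if it converges weakly to a point of $Z$ whenever $Z\neq\emptyset$.

We use Opial's lemma and the demiclosedness principle freely [12].

**Lemma 2.1** (see [13] and [1, Section 2]). *If $\bigcap F(T_n)\neq\emptyset$, then $W_n$ converges uniformly on bounded sets to a nonexpansive mapping $W$ with $F(W)=\bigcap F(T_n)$.*

**Lemma 2.2** (see [14]). *Let $e_n\ge0$ satisfy $e_{n+1}\le(1-\tau_n)e_n+\tau_n\xi_n$, where $\tau_n\in(0,1)$ and $\sum\tau_n=\infty$. Suppose that $\limsup\xi_{n_j}\le0$ for every subsequence with $\liminf(e_{n_j+1}-e_{n_j})\ge0$. Then $e_n\to0$.*

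We next describe one cycle. Fix $p\in Z$ and $z_0\in C$, put $h_{m+1}=\lambda$, and let $z_k=G_{h_k}z_{k-1}$. Define
$$\begin{gathered}a_k=Az_k-Ap,\qquad r_k=(z_{k-1}-z_k)/h_k,\qquad b_k=r_k-a_{k-1}\in Bz_k+Ap,\\ \delta_k=a_k-a_{k-1},\qquad\delta_k'=b_{k+1}-b_k,\qquad q_k=a_k+b_k,\\ D_k=\|z_{k-1}-p\|^2-\|z_k-p\|^2,\qquad c_k=h_k(2-h_k),\qquad\sigma(h)=h^2(2-h)/2.\end{gathered}$$
The following quantities are nonnegative:
$$\pi_k=\langle a_k,z_k-p\rangle-\|a_k\|^2,\qquad\chi_k=-h_k\langle\delta_k,r_k\rangle-\|\delta_k\|^2,\qquad\langle b_k,z_k-p\rangle.$$

Expanding $D_k=h_k^2\|r_k\|^2+2h_k\langle r_k,z_k-p\rangle$ gives
$$D_k=Q_k+2h_k\pi_{k-1}+2h_k\langle b_k,z_k-p\rangle,\tag{2.1}$$
where
$$\begin{aligned}Q_k&=c_k\|a_{k-1}\|^2+h_k^2\|b_k\|^2\\&=2h_k\|a_{k-1}\|^2-2h_k^2\langle a_{k-1},r_k\rangle+h_k^2\|r_k\|^2\\&=2h_k\|a_{k-1}-h_kr_k/2\|^2+\sigma(h_k)\|r_k\|^2.\end{aligned}\tag{2.2}$$
The same computation for two arbitrary points gives the familiar inequality
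$$\|G_hx-G_hx'\|^2\le\|x-x'\|^2-\sigma(h)\|Rx-Rx'\|^2,\qquad R=(I-G_h)/h.\tag{2.3}$$

We have $q_k=r_k+\delta_k=r_{k+1}-\delta'_k$, and $\langle\delta_k',r_{k+1}\rangle\le0$ by monotonicity of $B$. Hence, for $1\le k\le m$,
$$\|q_k\|^2\le\|r_k\|^2-(2/h_k-1)\|\delta_k\|^2,\qquad\|r_{k+1}\|^2\le\|q_k\|^2-\|\delta'_k\|^2.\tag{2.4}$$
In particular, $\|r_1\|\ge\|q_1\|\ge\dots\ge\|q_m\|\ge\|r_{m+1}\|$, whatever $\lambda$ is.

**Lemma 2.3.** *Let $h_1=\dots=h_m=h$, $\sigma=\sigma(h)$ and $q=q_m$. Put $y_k=a_{k-1}-hr_k/2$ for $1\le k\le m$, put $y=y_{m+1}=a_m-hq/2$, and let $u_k=\|y_{k+1}-y_k\|^2$. Then, for $1\le k\le m$,*
$$D_k\ge2h\|y_k\|^2+\sigma\|r_k\|^2,\qquad\|r_k\|^2\ge\|q\|^2+\frac2h\sum_{l=k}^mu_l.$$
*Moreover, $D_{m+1}\ge-2\lambda^2(\|y\|+\|q\|)\|q\|$.*

*Proof.* We have $y_{k+1}-y_k=(1-h/2)\delta_k-(h/2)\delta'_k$, where the last term is omitted for $k=m$. Convexity of $\|\cdot\|^2$ and (2.4) give the second inequality. The other two follow from (2.1) and (2.2), since $\|a_m\|\le\|y\|+\|q\|$ and $\|r_{m+1}\|\le\|q\|$. □

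The next lemma bounds the lasting effect of a jump on the residual.

**Lemma 2.4.** *Let $0<h<2$, $G=G_h$, $\sigma=\sigma(h)$, $x,x'\in C$ and $d=\|x-x'\|$. For $j\ge1$,*
$$\|RG^{j-1}x'\|^2\le\|Rx\|^2+\frac1j\Big(\frac{6d^2}\sigma+\frac{8d\|Rx\|}h\Big).$$

*Proof.* Put $s_i=RG^ix$, $s'_i=RG^ix'$, $\Delta_i=G^ix'-G^ix$ and $w_i=j-i$. By (2.3), the norms $\|s_i\|$, $\|s_i'\|$, $\|\Delta_i\|$ are nonincreasing, and
$$\sum_i\|s_i'-s_i\|^2\le\frac{d^2}\sigma,\qquad\|s_{i-1}\|^2-\|s_i\|^2\ge\frac\sigma{h^2}\|s_i-s_{i-1}\|^2.$$
The second inequality yields
$$\sum_{i=0}^{j-1}w_i\|s_i\|^2\le\frac{j(j+1)}2\|s_0\|^2-\frac{\sigma}{2h^2}\sum_{i=1}^jw_i^2\|s_i-s_{i-1}\|^2.$$
Since $h(s'_i-s_i)=\Delta_i-\Delta_{i+1}$, summation by parts gives
$$\begin{aligned}2\sum_{i=0}^{j-1}w_i\langle s_i,s_i'-s_i\rangle&\le\frac{4jd\|s_0\|}h+\frac{2d}h\sum_{i=1}^jw_i\|s_i-s_{i-1}\|\\&\le\frac{4jd\|s_0\|}h+\frac{2jd^2}\sigma+\frac\sigma{2h^2}\sum_{i=1}^jw_i^2\|s_i-s_{i-1}\|^2.\end{aligned}$$
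Add these two estimates and $\sum_{i<j}w_i\|s_i'-s_i\|^2\le jd^2/\sigma$. The left side becomes $\sum_{i<j}w_i\|s_i'\|^2$, which is at least $\frac12j(j+1)\|s'_{j-1}\|^2$. □

Part (a) below is the standard argument for strongly quasi-nonexpansive mappings (compare [14]).

**Lemma 2.5.** *(a) Suppose that, for each $p\in Z$, the sum $\sum_{k=1}^{m+1}D_k$ is nonnegative, and that $r_1\to0$ along every bounded sequence of starting points $z_0$ for which this sum tends to $0$. Then (1.5) converges weakly to a point of $Z$ if $Z\ne\emptyset$, and (1.4) converges strongly to $x^*$ if $\Omega\neq\emptyset$.*

*(b) Suppose that $C=H$ and $\|Mx-p\|>\|x-p\|$ for some $x\in H$ and $p\in Z$. Then there are $T_n,t_n,f$ with $\Omega=\{p\}$ such that $x_n\equiv x\neq p$ satisfies (1.4) for all $\alpha_n,\beta_n,\gamma_n$ with sum $1$.*

*Proof.* (a) For (1.5), the distances $\|x_n-p\|$ are nonincreasing, so $x_n-G_{h_1}x_n\to0$. Demiclosedness and Opial's lemma apply.

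For (1.4), take $p=x^*$ and let $\kappa$ be the contraction coefficient of $f$. By induction,
$$\|x_n-p\|\le\max\{\|x_1-p\|,\|f(p)-p\|/(1-\kappa)\}.$$
Put $e_n=\|x_n-p\|^2$ and $v_n=Mx_n$. Since $W_n$ is $t_1$-averaged and fixes $p$,
$$e_{n+1}\le e_n-\gamma_n\Big(e_n-\|v_n-p\|^2+\frac{1-t_1}{t_1}\|v_n-W_nv_n\|^2\Big)+O(\alpha_n).$$
From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ we also have
$$e_{n+1}\le(1-(1-\kappa)\alpha_n)e_n+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle.$$
Along any subsequence as in Lemma 2.2, the first inequality gives $x_n-G_{h_1}x_n\to0$ and $v_n-W_nv_n\to0$. By (2.4), $x_n-v_n\to0$ along it, and hence $x_{n+1}-x_n\to0$. Its weak cluster points lie in $\Omega$, by Lemma 2.1 and demiclosedness. Thus $\limsup\langle f(p)-p,x_{n+1}-p\rangle\le0$ along it, and Lemma 2.2 applies.

(b) Translate so that $p=0$, and put $v=Mx$. Let $f\equiv x$, $T_n=I$ for $n\ge2$, and
$$T_1z=\frac{\langle z,v\rangle}{\|v\|^2}\,\frac{x-(1-t_1)v}{t_1}.$$
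For $t_1$ close to $1$, $T_1$ is a strict contraction, and $W_nv=x$. Finally, $x\ne0$ because $M0=0$. □

Complex spaces will be regarded as real Hilbert spaces.

**Example 2.6.** Let $C=H=\mathbb C$, $\Theta=\varphi=0$ and $Az=\zeta z$, where $\zeta=i\omega/(1+i\omega)$ and $\omega>0$. Since $\operatorname{Re}\zeta=|\zeta|^2$, the mapping $A$ is $1$-inverse-strongly monotone, and
$$|Mz|^2=|z|^2\prod_{k=1}^{m+1}(1-c_k|\zeta|^2).$$
If $\sum_{k=1}^{m+1}c_k<0$, the product exceeds $1$ for small $\omega$, so neither scheme always converges.

The last lemma removes the solution from the problem by placing it far away in a new direction. The use of Kirszbraun's theorem to interpolate finite data is standard in performance estimation [15].

**Lemma 2.7.** *Let $z_0,\dots,z_{m+1}\in\mathbb C$ be distinct, and let $a_0,\dots,a_m,b_1,\dots,b_{m+1}\in\mathbb C$ satisfy $z_{k-1}-z_k=h_k(a_{k-1}+b_k)$. Define $Q_k$ by (2.2), and suppose that*

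1. *$\langle a_k-a_l,z_k-z_l\rangle>|a_k-a_l|^2$ for $k\ne l$;*
2. *$\langle b_k-b_l,z_k-z_l\rangle\ge0$ for all $k,l$;*
3. *$\sum_{k=1}^{m+1}Q_k<0$.*

*Then the hypothesis of Lemma 2.5(b) holds for some data on $\mathbb R^3$.*

*Proof.* Replace $b_k$ by $b_k+\eta z_k$ and $a_{k-1}$ by $a_{k-1}-\eta z_k$. For small $\eta>0$, this makes (2) strict for $k\ne l$ and preserves the other hypotheses.

Choose $\varepsilon>0$ with $\sum Q_k+4\varepsilon\sum h_k<0$. In $\mathbb C\times\mathbb R$, put $p=(0,-N)$ and
$$\tilde a_k=\Big(a_k,\frac{|a_k|^2-\langle a_k,z_k\rangle+\varepsilon}N\Big),\qquad\tilde b_k=\Big(b_k,\frac{\varepsilon-\langle b_k,z_k\rangle}N\Big).$$
Let $\tilde z_0=(z_0,0)$ and $\tilde z_k=\tilde z_{k-1}-h_k(\tilde a_{k-1}+\tilde b_k)$. The new coordinates of $\tilde a_k,\tilde b_k,\tilde z_k$ are $O(1/N)$. So (1) and (2) remain strict for large $N$, while
$$\langle\tilde a_k,\tilde z_k-p\rangle-\|\tilde a_k\|^2\to\varepsilon,\qquad\langle\tilde b_k,\tilde z_k-p\rangle\to\varepsilon\qquad(N\to\infty).$$

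Fix a large $N$, and set $A\tilde z_k=\tilde a_k$, $B\tilde z_k=\tilde b_k$ and $Ap=Bp=0$. On these finite sets, $I-2A$ is nonexpansive, and so is $I-2\beta B$ for some $\beta>0$. Extend both to $\mathbb R^3$ by Kirszbraun's theorem, and let $\Theta(x,y)=\langle Bx,y-x\rangle$ and $\varphi=0$. Then $M\tilde z_0=\tilde z_{m+1}$, and (2.1) gives $\sum D_k<0$. □

## 3. Main Results

**Theorem 3.1.** *Let $m\ge1$, $h_1,\dots,h_m\in(0,2)$ and $\lambda>0$. Among data with $\Theta=0$, each of the schemes (1.4) and (1.5) always converges if and only if*
$$\lambda(\lambda-2)\le\sum_{k=1}^mh_k(2-h_k).\tag{3.1}$$

*Proof.* Necessity is Example 2.6. For sufficiency, we verify the hypothesis of Lemma 2.5(a).

The convex function $g=\varphi-\varphi(p)+\langle Ap,\cdot-p\rangle$ is nonnegative on $C$ and vanishes at $p$. For $k\ge1$, the vector $b_k$ is a subgradient of $g$ at $z_k$. Writing $g_k=g(z_k)$, we therefore have
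$$\langle b_k,z_k-p\rangle\ge g_k,\qquad h_{k+1}\langle b_{k+1},r_{k+1}\rangle\le g_k-g_{k+1}\le h_{k+1}\langle b_k,r_{k+1}\rangle.\tag{3.2}$$
The key quantity is
$$\Phi_k=\min\{\|q_k\|^2,\ \|a_k\|^2+g_k\},\qquad1\le k\le m.$$

First, we show that $\Phi_{k+1}\le\Phi_k$ for $k<m$. Put $r=r_{k+1}$, $t=h_{k+1}/2$ and $E=\|a_k\|^2+g_k$. By (2.4), $\Phi_{k+1}\le\|r\|^2\le\|q_k\|^2$, so we may assume that $E<\|r\|^2$. By (3.2), the number $N=E-g_{k+1}$ satisfies
$$N\ge\|a_k\|^2+2t\langle r-a_k,r\rangle=\|a_k-tr\|^2+(2t-t^2)\|r\|^2.$$
Hence $t\|r\|\le\sqrt N\le\|r\|$, and
$$\|a_k-tr\|^2\le N-2t\|r\|^2+t^2\|r\|^2\le(\sqrt N-t\|r\|)^2.$$
The inequality $\chi_{k+1}\ge0$ says that $\|\delta_{k+1}+tr\|\le t\|r\|$. Therefore $\|a_{k+1}\|\le\sqrt N$, which gives $\Phi_{k+1}\le E$.

Second, we estimate the short steps. With $e_k=(2-h_k)\delta_k+h_kb_k$, expansion gives
$$Q_k=c_k\|a_k\|^2+\|e_k\|^2+2(2-h_k)\chi_k.$$
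Since $2h_k\ge c_k$, (2.1) and (3.2) yield, for $k\le m$,
$$D_k\ge c_k\Phi_m+\Psi_k,\qquad\Psi_k:=\|e_k\|^2+2(2-h_k)\chi_k+2h_k\pi_{k-1}\ge0.\tag{3.3}$$

Third, we estimate the last step. If $\lambda\le2$, then $D_{m+1}\ge0$. Otherwise, put $r=r_{m+1}$ and $b=b_{m+1}$. Since $\|q_m\|^2\ge\|r\|^2-2\langle r,b-b_m\rangle$, (3.2) gives
$$\|a_m\|^2=\|r-b\|^2\le\|q_m\|^2-2\langle r,b_m\rangle+\|b\|^2\le\|q_m\|^2+\frac2\lambda g_{m+1}+\|b\|^2.$$
Consequently,
$$\begin{aligned}D_{m+1}&\ge-\lambda(\lambda-2)\|a_m\|^2+\lambda^2\|b\|^2+2\lambda g_{m+1}\\&\ge-\lambda(\lambda-2)\min\{\|a_m\|^2,\|q_m\|^2\}\ge-\lambda(\lambda-2)\Phi_m.\end{aligned}$$
In both cases, (3.1) and (3.3) imply that $\sum_{k=1}^{m+1}D_k\ge\Psi_1$.

Finally, we show that $\Psi_1$ controls $r_1$. Dropping the index $1$ from $h,r,\delta,e,\chi$, we have
$$\pi_1-\pi_0=\langle\delta,z_1-p\rangle-h\langle a_0,r\rangle-2\langle a_0,\delta\rangle-\|\delta\|^2.$$
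Substituting $a_0=r-b_1$ and $hb_1=e-(2-h)\delta$, we obtain
$$h\|r\|^2=\pi_0-\pi_1+\langle\delta,z_1-p\rangle+\Big\langle e,r+\frac{2\delta}h\Big\rangle+\frac{4-h}h\chi.$$
Here $\pi_1\ge0$, and $(2-h)\langle\delta,z_1-p\rangle\le\langle e,z_1-p\rangle$ because $\langle b_1,z_1-p\rangle\ge0$. So $\Psi_1\to0$ forces $r_1\to0$ when $z_0$ stays bounded. □

For a general bifunction the inequalities (3.2) are unavailable, and the conclusion changes.

**Theorem 3.2.** *Fix $h\in(0,2)$ and $\varepsilon\in(0,1)$, and put $\Lambda(S)=2^{1/4}S^{3/8}$. For all sufficiently large $m$, the following hold.*

*(i) If all $h_k=h$ and $\lambda\le(1-\varepsilon)\Lambda(m\sigma(h))$, then (1.4) always converges.*

*(ii) If all $h_k=h$ and $\lambda\ge(1+\varepsilon)\Lambda(m\sigma(h))$, then (1.4) fails to converge to $x^*$ for some data in dimension at most three.*

*(iii) The same failure occurs for arbitrary $h_1,\dots,h_m\in(0,2)$ if $\lambda\ge(1+\varepsilon)\Lambda(16m/27)$.*

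Since $\sigma(4/3)=16/27$, the choice $h_k=4/3$ is asymptotically the best one. In Theorem 3.1 the best choice is $h_k=1$.

*Proof.* (i) Put $\sigma=\sigma(h)$, $S=m\sigma$ and $\mathcal D=\sum_{k=1}^mD_k$. By Lemma 2.3,
$$\mathcal D\ge S\|q\|^2+\sum_{k=1}^m\Big(2h\|y_k\|^2+\frac{2\sigma k}hu_k\Big).$$
For $0<c<2h$, telescoping and Young's inequality give
$$\begin{aligned}cm\|y\|^2&=\sum_{k=1}^m\Big(c\|y_k\|^2+ck\big(\|y_{k+1}\|^2-\|y_k\|^2\big)\Big)\\&\le\sum_{k=1}^m\Big(2h\|y_k\|^2+k\Big(c+\frac{c^2m}{2h-c}\Big)u_k\Big).\end{aligned}$$
Take $c=2(1-\varepsilon)\sqrt{\sigma/m}$. For large $m$ we have $c+c^2m/(2h-c)\le2\sigma/h$, and so
$$\mathcal D\ge S\|q\|^2+2(1-\varepsilon)\sqrt S\|y\|^2\ge2\sqrt{1-\varepsilon}\,\Lambda(S)^2\|q\|\|y\|.$$
Thus $2\lambda^2\|q\|\|y\|\le(1-\varepsilon)\mathcal D$. Also $2\lambda^2\|q\|^2\le\varepsilon\mathcal D/2$ for large $m$, because $\lambda^2=o(S)$. Lemma 2.3 now gives
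$$\mathcal D+D_{m+1}\ge\frac\varepsilon2\mathcal D\ge\frac{\varepsilon\sigma}2\|r_1\|^2,$$
and Lemma 2.5(a) applies.

(ii) and (iii). We prove failure whenever $S$ is large enough in terms of $\varepsilon$ and, for some $\theta\in[0,1]$,
$$\sum_{k=1}^m\big(\theta^2c_k+(1-\theta)^2h_k^2\big)\le S,\qquad\lambda\ge(1+\varepsilon)\Lambda(S).\tag{3.4}$$
The choice $\theta=h/2$ then gives (ii). The choice $\theta=2/3$ gives (iii), since $(8h_k-3h_k^2)/9\le16/27$.

We construct planar data for Lemma 2.7. The points first travel along the real axis, while $a_k$ and $b_k$ acquire large imaginary parts that cancel. The direction of travel then turns through a right angle, and the long step follows.

Fix a small $\omega>0$, depending only on $\varepsilon$, and put $\tau=\pi/(2\omega)$. If $\sum_{k\le m}h_k\le\tau+2$, then Example 2.6 applies for large $S$. Otherwise, choose $n$ with $\tau\le\sum_{k=n+1}^mh_k<\tau+2$. Define times by $s_n=0$ and $s_k-s_{k-1}=h_k$.

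Let $w=\sqrt S$ and $\mu_0=\sqrt{w/2}$. For $s\le0$, put
$$\mu(s)=\mu_0e^{s/w},\qquad\rho(s)=\Big(1+\frac{1+\omega}2(1-e^{2s/w})\Big)^{1/2}.$$
Then $-\rho\rho'=(1+\omega)\mu'^2$ and $1\le\rho\le\bar\rho:=\sqrt{(3+\omega)/2}$.

Let $b_*=(1-\theta)\bar\rho$ and $\zeta=2\omega^2-i\omega$. Set $z_n=0$ and $z_{k-1}-z_k=h_kr_k$, where $r_k=a_{k-1}+b_k$ and
$$\begin{aligned}a_k&=\rho(s_k)-b_*+i\mu(s_k),&b_{k+1}&=b_*-i\mu(s_k)&&(0\le k\le n),\\a_k&=a_n+\zeta z_k,&b_{k+1}&=b_{n+1}&&(n<k\le m).\end{aligned}$$
Thus $r_{k+1}=\rho(s_k)$ for $k\le n$, while $r_{k+1}=\prod_{j=n+1}^k(1-h_j\zeta)$ for $k>n$.

We have $|1-h_j\zeta|^2\le1-h_j\omega^2$ and $\log(1-h_j\zeta)=ih_j\omega+O(h_j\omega^2)$. Hence
$$r_{m+1}=i+O(\omega),\qquad|r_{k+1}|\le1-\omega^2s_k/4\quad(n\le k\le m),\tag{3.5}$$
and $0<\arg r_k<\pi$ for $k\ge n+2$. So $z_0>\dots>z_{n+1}$ are real, and the imaginary parts decrease strictly afterwards. In particular, the points are distinct.

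Condition (2) of Lemma 2.7 follows at once. Indeed, $\operatorname{Re}b_k$ is constant, and both $\operatorname{Im}b_k$ and $\operatorname{Im}z_k$ are nonincreasing in $k$.

Next, we check condition (1). Put
$$X(k,l)=\langle a_k-a_l,z_k-z_l\rangle-|a_k-a_l|^2.$$
For distinct $k,l\ge n$ it is positive, because $\operatorname{Re}\zeta>|\zeta|^2$.

For $k<l\le n$, put $L=z_k-z_l$ and $d=\rho(s_k)-\rho(s_l)>0$. As $\rho$ decreases, $L\ge\int_{s_k}^{s_l}\rho\ge s_l-s_k$. Therefore $d\le L/w$, and the Cauchy–Schwarz inequality gives
$$(\mu(s_l)-\mu(s_k))^2\le\int_{s_k}^{s_l}\frac{\mu'^2}\rho\int_{s_k}^{s_l}\rho\le\frac{dL}{1+\omega}.$$
So $X(k,l)\ge dL\big(1-\frac1w-\frac1{1+\omega}\big)>0$ for large $S$. We also have $|a_k-a_l|\le\eta L$, where $\eta=w^{-1}+(2w)^{-1/2}$.

For $k<n<l$, put $u=a_k-a_n$ and $v=a_l-a_n=r_{l+1}-1$. Then $|u|\le\eta z_k$ and $|v|\le|z_l|\le s_l$. By (3.5),
$$\begin{aligned}X(k,l)&=X(k,n)+X(n,l)+z_k(1-\operatorname{Re}r_{l+1})-\langle u,z_l\rangle+2\langle u,v\rangle\\&\ge z_ks_l(\omega^2/4-3\eta),\end{aligned}$$
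which is positive for large $S$.

Finally, we check condition (3). For $k\le n$,
$$Q_k=c_k(\rho(s_{k-1})-b_*)^2+h_k^2b_*^2+2h_k\mu(s_{k-1})^2.$$
Since $(\rho(s)-b_*)^2\le\theta^2\bar\rho^2+e^{4s/w}$ and $c_k\le2h_k$, (3.4) gives
$$\sum_{k\le n}Q_k\le\bar\rho^2S+2\int_{-\infty}^0\big(e^{4s/w}+\mu(s)^2\big)\,ds=\Big(2+\frac\omega2\Big)S+\frac w2.$$
The steps $n<k\le m$ contribute $O(\tau\mu_0^2)=o(S)$.

For the long step, $a_m=i\mu_0+O(1)$ and $\mu_0/\lambda=O(S^{-1/8})$. By (2.2) and (3.5),
$$Q_{m+1}=-2\lambda^2\mu_0\big(1+O(\omega)+o(1)\big).$$
Moreover, $2\lambda^2\mu_0\ge2(1+\varepsilon)^2S$. Choosing first $\omega$ small and then $S$ large, we obtain $\sum Q_k<0$. Lemmas 2.7 and 2.5(b) finish the proof. □

The failure in Lemma 2.5(b) persists when $\alpha_n=\beta_n=0$, so it is caused by $W_n$. Without $W_n$, the iteration tolerates much longer steps, although $M$ may then increase the distance to a solution.

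**Theorem 3.3.** *Fix $h\in(0,2)$ and let all $h_k=h$. There are $\kappa_1,\kappa_2>0$, depending only on $h$, such that the following hold for all sufficiently large $m$.*

*(i) If $\lambda\le\kappa_1m^{2/5}$, then (1.5) always converges.*

*(ii) If $\lambda\ge\kappa_2m^{2/5}$, then (1.5) is unbounded for some finite-dimensional data with $A$ and $B$ linear and $B$ skew.*

*Proof.* Write $G=G_h$, $\sigma=\sigma(h)$ and $S=m\sigma$. The letters $K,K_1,K_2$ denote positive constants depending only on $h$.

(i) Put $L=\kappa_1m^{2/5}$, which is at least $2$ for large $m$. Let $j=\lfloor m/2\rfloor$ and $\varrho(x)=\|RG^{j-1}x\|$, so that $\varrho(z_0)=\|r_j\|$.

By (2.4), $\|Rz_m\|\le\|q\|$ and $\|z_{m+1}-z_m\|\le L\|q\|$. Lemma 2.4, applied to $z_m$ and $z_{m+1}$, gives
$$\varrho(Mz_0)^2\le(1+K_1L^2/m)\|q\|^2.$$
Define
$$V(x)=\|x-p\|^2+N\varrho(x)^2,\qquad N=\frac{\sigma m^2}{4K_1L^2}.$$
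By Lemma 2.3,
$$V(z_0)-V(Mz_0)\ge\frac\sigma4\|r_1\|^2+\Big(\frac S2-2L^2\Big)\|q\|^2+\mathcal E-2L^2\|y\|\|q\|,\tag{3.6}$$
where
$$\mathcal E=2h\sum_{k=j}^m\|y_k\|^2+\frac{2N}h\sum_{k=j}^mu_k.$$

Let $l=\lfloor m/L\rfloor$. For $m-l<k\le m$ we have $\|y\|^2\le2\|y_k\|^2+2l\sum_{i=j}^mu_i$. Summing over these $k$ and using $l^2\le4K_1N/\sigma$, we get
$$\mathcal E\ge K_2\frac mL\|y\|^2.$$
For large $m$, $S/2-2L^2\ge S/4$. Hence the last three terms of (3.6) have a nonnegative sum whenever $L^4\le K_2Sm/(4L)$. This holds if $\kappa_1^5\le K_2\sigma/4$.

With this choice, $V(x_{n+1})\le V(x_n)-\frac\sigma4\|Rx_n\|^2$. So $Rx_n\to0$, and therefore $\varrho(x_n)\to0$. It follows that $\lim\|x_n-p\|$ exists for each $p\in Z$. Demiclosedness and Opial's lemma give weak convergence.

(ii) If $\lambda>3\sqrt m$, Example 2.6 applies. So assume $\kappa_2m^{2/5}\le\lambda\le3\sqrt m$, where $\kappa_2=\eta^{-4/5}$ and $\eta>0$ is small in terms of $h$. The constants $K$ below do not depend on $\eta$. Put
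$$\omega=1/\lambda,\qquad\nu=\eta\lambda/m,\qquad\vartheta=\lambda\nu\le9\eta,\qquad N=\lfloor\eta^2\lambda\rfloor.$$
For large $m$, we have $1\le\eta^2\lambda/2\le N\le m$.

On $\mathbb C^N$, let $\Pi$ be the orthogonal projection onto the complex line through $\psi=N^{-1/2}(1,\dots,1)$. Define
$$\Gamma=\operatorname{diag}\Big(\nu+\frac{2\pi l}{mh}\Big)_{l=1}^N,\qquad A=\zeta\Pi,\qquad B=i\Gamma-i\omega\Pi,\qquad\zeta=\frac{i\omega}{1+i\omega}.$$
Then $A$ is $1$-inverse-strongly monotone, $B$ is skew, $0\in Z$, and $\|\Gamma-\nu I\|\le K\eta\nu$. The long step will amplify the direction $\psi$. The spread of frequencies in $\Gamma$ keeps the orbit away from $\psi$ during most of the short steps, so that these steps damp it very little.

First, we show that the short steps act almost as a scalar rotation. Take $p=0$ and $\|z_0\|=1$, so that $\|z_k\|\le1$ for $k\le m$. Since $i\omega-\zeta=i\omega\zeta$,
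$$(I+ih\Gamma)z_k=z_{k-1}+\xi_k\psi,\qquad\xi_k\psi=ih\omega\Pi(z_k-z_{k-1}+Az_{k-1}).$$
By (2.1) and (2.2),
$$\sum_{k=1}^m|\xi_k|^2\le K\omega^2(1-\|z_m\|^2).$$

Let $U=e^{ih\Gamma}$, so that $U^m=e^{imh\nu}I$ and $\|U-I-ih\Gamma\|\le K\nu^2$. Multiplying the $k$th equation by $U^{k-1}$ and summing, we find
$$Y:=\|U^mz_m-z_0\|\le Km\nu^2+\Big\|\sum_{k=1}^m\xi_kU^{k-1}\psi\Big\|.$$
By Parseval's identity on $\mathbb Z/m\mathbb Z$, the square of the last norm is at most $(m/N)\sum|\xi_k|^2$. Since $1-\|z_m\|^2\le2Y$, we obtain $Y\le K\big(m\nu^2+\sqrt{\omega^2mY/N}\big)$. Hence
$$Y\le K\big(m\nu^2+\omega^2m/N\big).$$
Now $m\nu^2=\eta\vartheta$, and $\omega^2m/N\le2\vartheta m^2/(\eta^3\lambda^5)\le2\eta\vartheta$. Thus
$$\|e^{imh\nu}G^m-I\|\le K\eta\vartheta.\tag{3.7}$$

Second, we examine the long step $G_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$. Let $G^0$ be the matrix obtained from it by replacing $\Gamma$ with $\nu I$. The resolvent identity and $\|I-\lambda A\|\le2$ give $\|G_\lambda-G^0\|\le K\eta\vartheta$ and $\|G^0\|\le2$.

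The matrix $G^0$ is normal. On $\ker\Pi$ its eigenvalue is $1/(1+i\vartheta)$, which lies in the unit disc. On $\psi$ its eigenvalue $\ell$ satisfies
$$|\ell|^2=\frac{1+\lambda(\lambda-2)/(\lambda^2+1)}{1+(1-\vartheta)^2}\ge\frac{2-3/\lambda}{2-2\vartheta+\vartheta^2}.$$
Since $1/(\lambda\vartheta)=m/(\eta\lambda^3)\to0$, we have $|\ell|\ge1+\vartheta/3$ for small $\eta$ and large $m$.

Finally, (3.7) gives $\|e^{imh\nu}M-G^0\|\le K\eta\vartheta<\vartheta/6$ for small $\eta$. On the circle of radius $\vartheta/6$ about $\ell$, the resolvent of $G^0$ has norm at most $6/\vartheta$. So no matrix on the segment from $G^0$ to $e^{imh\nu}M$ has an eigenvalue on this circle, and the number of eigenvalues inside it stays constant. Hence $M$ has an eigenvalue of modulus greater than $1$. Starting (1.5) at an eigenvector gives an unbounded sequence. □

To return to the problem of [1], apply Theorem 3.1 with $G_r=P_C(I-rA)$ and $h_k=1$, and put the equilibrium resolvent among the nonexpansive mappings. We restore the constant $\alpha$.

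**Corollary 3.4.** *Let $A$ be $\alpha$-inverse-strongly monotone, and suppose that $\Omega'=\bigcap F(T_n)\cap\mathrm{VI}(A,C)\cap\mathrm{MEP}(\Theta,\varphi)$ is nonempty. Let $W_n$ be generated by $J_r,T_1,T_2,\dots$, with the other parameters as in Section 2. If $m\ge1$ and $0<\lambda\le(1+\sqrt{m+1})\alpha$, then*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(I-\lambda A)\big(P_C(I-\alpha A)\big)^mx_n$$
*converges strongly to $x^*=P_{\Omega'}f(x^*)$. The bound on $\lambda$ cannot be increased.*

The positive parts of Theorems 3.2 and 3.3 use only the monotonicity of $B$ and the existence of its resolvents. The counterexamples use maximal monotone operators. We therefore have the following consequence for forward-backward splitting.

**Corollary 3.5.** *Consider all inclusions $0\in Ax+Bx$ that have a solution, with $A:H\to H$ $1$-inverse-strongly monotone and $B$ maximal monotone. Fix $h\in(0,2)$ and use the periodic steps $(h,\dots,h,\lambda)$, with $m$ copies of $h$. As $m\to\infty$, the supremum of those $\lambda$ for which $x_{n+1}=Mx_n$ always converges weakly to a solution has exact order $m^{2/5}$. The supremum of those $\lambda$ for which $M$ never increases the distance to any solution is asymptotic to $2^{1/4}(m\sigma(h))^{3/8}$. If $B$ is restricted to subdifferentials, both suprema equal $1+\sqrt{1+mh(2-h)}$.*

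**Remark 3.6.** We have not determined the constant in the $m^{2/5}$ law, and we have not treated cycles with several long steps.
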